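\documentclass[11pt,leqno]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bG}{{\boldsymbol{G}}}
\newcommand{\bH}{{\boldsymbol{H}}}
\newcommand{\bI}{{\boldsymbol{I}}}
\newcommand{\bM}{{\boldsymbol{M}}}
\newcommand{\bR}{{\boldsymbol{R}}}
\newcommand{\bS}{{\boldsymbol{S}}}
\newcommand{\bV}{{\boldsymbol{V}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bphi}{{\boldsymbol{\varphi}}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\bSigma}{{\boldsymbol{\Sigma}}}
\newcommand{\bzero}{{\boldsymbol{0}}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\htheta}{\widehat{\btheta}}
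\newcommand{\tW}{\widetilde{W}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{{\mathcal L}}{\longrightarrow}}
\newcommand{\as}{\stackrel{{\mathrm{a.s.}}}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}

\begin{document}

\begin{center}
{\bfseries\Large Least squares estimation for the subcritical Heston model:\\[1mm]
a proof without ergodic theory}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the theorem of Barczy, Nyul and Pap that the least squares estimator of the drift of a continuously observed subcritical Heston model is strongly consistent and asymptotically normal. It\^o's formula and optional stopping take the place of the ergodic theorem and of the general martingale limit theorems used earlier.
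\end{abstract}

\section{Introduction}

A standard description of a log-price $X$ together with its stochastic variance $Y$ is the model of Heston \cite{Hes},
\begin{align}\label{SDE}
 \begin{cases}
  \dd Y_t = (a - b Y_t)\,\dd t + \sigma_1\sqrt{Y_t}\,\dd W_t,\\
  \dd X_t = (\alpha - \beta Y_t)\,\dd t + \sigma_2\sqrt{Y_t}\,\dd\tW_t,
 \end{cases}\qquad t\geq0 .
\end{align}
Here $\tW:=\varrho W+\sqrt{1-\varrho^2}\,B$ with independent standard Wiener processes $W$ and $B$, and the parameters satisfy $a,\sigma_1,\sigma_2>0$, \ $b,\alpha,\beta\in\RR$ and $\varrho\in(-1,1)$. Thus $Y$ is a Cox--Ingersoll--Ross (CIR) process. The model is called subcritical if $b>0$.

This note concerns the least squares estimator (LSE) of $(a,b,\alpha,\beta)$ computed from a continuous record on $[0,T]$. Overbeck and Ryd\'en \cite[Theorems 3.5 and 3.6]{OveRyd} obtained strong consistency and asymptotic normality for its $(a,b)$-part when $Y$ is stationary. Barczy, Nyul and Pap \cite[Theorems 4.1 and 4.2]{BNP} did the same for all four parameters, for every subcritical model and every random initial value with $Y_0>0$, using both a deterministic and a random scaling. We reprove their result in this generality. In particular, we assume neither the Feller condition $2a\geq\sigma_1^2$ nor any integrability of $(Y_0,X_0)$.

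The essential point is the almost sure convergence of $T^{-1}\int_0^TY_s^k\,\dd s$ for $k=1,2,3$. In \cite{BNP} it is deduced from the ergodic theorem for the CIR process, which is needed for unbounded functions and arbitrary initial laws, together with the identification of the stationary law. That proof also quotes a strong law for local martingales, the stable limit theorem of van Zanten \cite{Zan}, and the absolute continuity of $Y_T$. Ergodicity is likewise the starting point of du Roy de Chaumaray \cite{Roy} for a weighted LSE, and of the recent paper of Poberezhets and Ralchenko \cite{PobRal} for moment estimators in a class of models containing the CIR process.

We use none of these results. The drift of $Y^k$ is bounded from above, which forces $Y_t^k=O(t^2)$. This crude estimate improves itself: it holds for \emph{every} $k$, so $Y$ grows more slowly than any positive power of $t$. Hence the boundary term and the stochastic integral in It\^o's formula for $Y_T^k$ are both $o(T)$, and the remaining terms express the time average of $Y^k$ through that of $Y^{k-1}$. The Markov property, the stationary law and the behaviour of $Y$ near zero play no role.

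Section \ref{Prel} carries out this argument, and includes a direct proof of the one case of the martingale central limit theorem that we need. The individual devices are known. Lemma \ref{growth} is a weak continuous time form of the theorem of Robbins and Siegmund \cite{RobSie}, and the stopping argument in Lemma \ref{CLT} is classical, see, e.g., Kutoyants \cite[Chapter 1]{Kut}. Lyapunov functions and martingales are used to study empirical measures by Pag\`es \cite{Pag} and Lamberton and Pag\`es \cite{LamPag}. Dividing an integrated equation by $T$ after a pathwise growth estimate is common for epidemic models, see, e.g., Zhao and Jiang \cite{ZhaJia}. The recursion we arrive at is the usual one for stationary moments, cf.\ Kuntz et al.\ \cite[Section 3.1]{KOSB}. Closest to our setting, \cite[Lemmas 4.2 and 4.5]{PobRal} use powers as Lyapunov functions and the cases $k=1,2$ of \eqref{Ito} below, while taking the almost sure limits from the ergodic theorem. Our contribution is to notice that one growth lemma, applied twice, can replace both the ergodic theorem and the martingale strong law in this problem.

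In Section \ref{Exist} we check that the LSE is well defined and, as in \cite{BNP}, write its error as an inverse Gram matrix times a local martingale. Section \ref{Main} contains the two limit theorems, which then follow from Slutsky's lemma and a computation with $2\times2$ matrices.

\section{Preliminaries}\label{Prel}

We write $\NN:=\{1,2,\ldots\}$ and $x^+:=\max(x,0)$. The $2\times2$ unit matrix is $\bI_2$, and $\otimes$ is the Kronecker product. The arrows $\as$, $\stoch$ and $\distr$ stand for convergence almost surely, in probability and in law. For a process $Z$, the statement $Z_t=O(t^\gamma)$ means that $\limsup_{t\to\infty}t^{-\gamma}|Z_t|<\infty$ almost surely, so the implied constant may be random.

We work with a filtration $(\cF_t)_{t\geq0}$ satisfying the usual conditions, for which $(W,B)$ is a standard Wiener process and $(Y_0,X_0)$ is $\cF_0$-measurable. Throughout, $\PP(Y_0>0)=1$ and the parameters are as specified after \eqref{SDE}. Equation \eqref{SDE} then has a pathwise unique strong solution, which is continuous and satisfies $Y\geq0$, see, e.g., \cite[Proposition 2.1]{BarPap}. This is the only fact about the model that we quote. Stochastic integrals of continuous adapted processes with respect to $W$ or $\tW$ are continuous local martingales, whatever the law of $Y_0$ may be.

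We begin with the growth lemma.

\begin{Lem}\label{growth}
Let $Z_t=Z_0+\int_0^tg_s\,\dd s+N_t$, $t\geq0$, be a non-negative adapted process, where $g$ is continuous and adapted, and $N$ is a continuous local martingale with $N_0=0$. If $g_t^+=O(t^\gamma)$ for some $\gamma\geq0$, then $Z_t=O(t^\delta)$ for every $\delta>1+\gamma$.
\end{Lem}

\noindent{\bf Proof.}
Put $L_t:=\int_0^t(1+s)^{-\delta}\,\dd N_s$ and $\xi:=Z_0+\int_0^\infty(1+s)^{-\delta}g_s^+\,\dd s$. By assumption, $\xi<\infty$ almost surely. The product rule and $Z\geq0$ give
\begin{equation}\label{sandwich}
 0\leq\frac{Z_t}{(1+t)^\delta}
 =Z_0+\int_0^t\Bigl(g_s-\frac{\delta Z_s}{1+s}\Bigr)\frac{\dd s}{(1+s)^\delta}+L_t
 \leq\xi+L_t .
\end{equation}
In particular, $\inf_tL_t>-\infty$ almost surely. For $r,R>0$, let $\tau$ be the exit time of $L$ from $(-r,R)$. Then $r+L_{t\wedge\tau}$ is a bounded non-negative martingale with mean $r$, so
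\[
 \PP\Bigl(\inf_tL_t>-r,\ \sup_tL_t=\infty\Bigr)
 \leq\lim_{t\to\infty}\PP(L_{t\wedge\tau}=R)\leq\frac{r}{r+R}.
\]
Letting first $R\to\infty$ and then $r\to\infty$, we get $\sup_tL_t<\infty$ almost surely. The claim now follows from \eqref{sandwich}.
\proofend

Next we find the time averages of the powers of $Y$. Let $E_{0,T}:=T$ and $E_{k,T}:=\int_0^TY_s^k\,\dd s$, $k\in\NN$. For $b>0$ we use the abbreviations
\[
 \mu:=\frac ab,\qquad h:=\frac{\sigma_1^2}{2b}.
\]

\begin{Pro}\label{averages}
If $b>0$, then for every $k\in\NN$ and $U\in\{W,\tW\}$,
\[
 \frac1T\int_0^TY_s^{k-1/2}\,\dd U_s\as0
 \qquad\text{and}\qquad
 \frac{E_{k,T}}{T}\as\prod_{j=0}^{k-1}(\mu+jh)
 \qquad\text{as \ $T\to\infty$.}
\]
\end{Pro}

\noindent{\bf Proof.}
With $c_k:=\mu+(k-1)h$, It\^o's formula reads
\begin{equation}\label{Ito}
 Y_T^k=Y_0^k+kb\int_0^T\bigl(c_kY_s^{k-1}-Y_s^k\bigr)\,\dd s
       +k\sigma_1\int_0^TY_s^{k-1/2}\,\dd W_s .
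\end{equation}
The polynomial $c_ky^{k-1}-y^k$ is bounded from above on $[0,\infty)$. Hence Lemma \ref{growth}, with $\gamma=0$ and $\delta=2$, gives $Y_t^k=O(t^2)$ for every $k\in\NN$. Using this for $6k$ in place of $k$ and taking sixth roots, we obtain
\begin{equation}\label{slow}
 Y_t^k=O(t^{1/3})\qquad\text{for every \ $k\in\NN$.}
\end{equation}
The integral $J_t:=\int_0^tY_s^{k-1/2}\,\dd U_s$ satisfies
\[
 J_t^2=\int_0^tY_s^{2k-1}\,\dd s+2\int_0^tJ_s\,\dd J_s .
\]
By \eqref{slow}, Lemma \ref{growth} applies to $J^2$ with $\gamma=1/3$ and $\delta=3/2$. Thus $J_t=O(t^{3/4})$, which proves the first convergence.

Now divide \eqref{Ito} by $kbT$. By \eqref{slow} and the first convergence,
\[
 c_k\frac{E_{k-1,T}}{T}-\frac{E_{k,T}}{T}\as0\qquad\text{as \ $T\to\infty$.}
\]
Since $E_{0,T}/T=1$, the second convergence follows by induction on $k$.
\proofend

These limits are non-random, so the most basic martingale central limit theorem will be enough.

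\begin{Lem}\label{CLT}
Let $\bM$ be a $d$-dimensional continuous local martingale with $\bM_0=\bzero$. If $T^{-1}\langle\bM\rangle_T\stoch\bV$ as $T\to\infty$ for a non-random matrix $\bV$, then $T^{-1/2}\bM_T\distr\cN_d(\bzero,\bV)$.
\end{Lem}

\noindent{\bf Proof.}
Fix $\bu\in\RR^d$, and put $N:=\bu^\top\bM$ and $v:=\bu^\top\bV\bu\geq0$. For $T>0$ let
\[
 \tau_T:=T\wedge\inf\{t\geq0:\langle N\rangle_t\geq(v+1)T\},\qquad
 D_T:=\exp\Bigl(\frac{\ii N_{\tau_T}}{\sqrt T}+\frac{\langle N\rangle_{\tau_T}}{2T}\Bigr).
\]
By It\^o's formula, $\exp\bigl(\ii N_t/\sqrt T+\langle N\rangle_t/(2T)\bigr)$, $t\geq0$, is a local martingale. Up to time $\tau_T$ its modulus is at most $\ee^{(v+1)/2}$, so $\EE(D_T)=1$. Since $\langle N\rangle_T/T\stoch v$, we have $\PP(\tau_T=T)\to1$, and the uniformly bounded variables $\ee^{-v/2}D_T-\ee^{\ii N_T/\sqrt T}$ tend to $0$ in probability. Therefore $\EE(\ee^{\ii N_T/\sqrt T})\to\ee^{-v/2}$, which is the required convergence of characteristic functions.
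\proofend

\section{Existence of the LSE}\label{Exist}

With $\bphi_s:=(1,-Y_s)^\top$, the two drifts in \eqref{SDE} are $\bphi_s^\top(a,b)^\top$ and $\bphi_s^\top(\alpha,\beta)^\top$. Consider the Gram matrices
\[
 \bG_T:=\int_0^T\bphi_s\bphi_s^\top\,\dd s
 =\begin{bmatrix}T&-E_{1,T}\\-E_{1,T}&E_{2,T}\end{bmatrix},\qquad
 \bH_T:=\int_0^TY_s\,\bphi_s\bphi_s^\top\,\dd s
 =\begin{bmatrix}E_{1,T}&-E_{2,T}\\-E_{2,T}&E_{3,T}\end{bmatrix}.
\]
The LSE of $\btheta:=(a,b,\alpha,\beta)^\top$, as defined in \cite[(3.4) and (3.5)]{BNP}, is the vector $\htheta_T:=(\widehat a_T,\widehat b_T,\widehat\alpha_T,\widehat\beta_T)^\top$ given by
\begin{equation}\label{LSE}
 \begin{bmatrix}\widehat a_T\\ \widehat b_T\end{bmatrix}:=\bG_T^{-1}\int_0^T\bphi_s\,\dd Y_s,\qquad
 \begin{bmatrix}\widehat\alpha_T\\ \widehat\beta_T\end{bmatrix}:=\bG_T^{-1}\int_0^T\bphi_s\,\dd X_s .
\end{equation}
The following proposition, valid for all $b\in\RR$, shows that both \eqref{LSE} and the random scaling of Theorem \ref{normality} make sense. Quadratic variation is used for the same purpose in \cite[Remark 4.1]{PobRal}.

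\begin{Pro}\label{posdef}
Almost surely, $\bG_T$ and $\bH_T$ are positive definite for all $T>0$.
\end{Pro}

\noindent{\bf Proof.}
Both matrices are positive semidefinite. If one of them is singular, then, by continuity, there is $(u_1,u_2)\ne(0,0)$ with $Y_s(u_1-u_2Y_s)^2=0$ for all $s\in[0,T]$. The path of $Y$ then takes at most two values on $[0,T]$, so it is constant there. Almost surely this happens for no $T>0$, because $Y_0>0$ implies $\langle Y\rangle_t=\sigma_1^2\int_0^tY_s\,\dd s>0$ for every rational $t>0$.
\proofend

Substituting \eqref{SDE} into \eqref{LSE} gives
\begin{equation}\label{error}
 \htheta_T-\btheta=(\bI_2\otimes\bG_T^{-1})\bM_T,\qquad\text{where}\qquad
 \bM_T:=\begin{bmatrix}
  \sigma_1\int_0^T\sqrt{Y_s}\,\bphi_s\,\dd W_s\\[1mm]
  \sigma_2\int_0^T\sqrt{Y_s}\,\bphi_s\,\dd\tW_s
 \end{bmatrix}.
\end{equation}
The process $\bM$ is a $4$-dimensional continuous local martingale. Since $\langle W,\tW\rangle_t=\varrho t$,
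\begin{equation}\label{bracket}
 \langle\bM\rangle_T=\bS\otimes\bH_T,\qquad\text{where}\qquad
 \bS:=\begin{bmatrix}\sigma_1^2&\varrho\sigma_1\sigma_2\\ \varrho\sigma_1\sigma_2&\sigma_2^2\end{bmatrix}.
\end{equation}

\section{Consistency and asymptotic normality of the LSE}\label{Main}

Let $b>0$ and $q:=1+2a/\sigma_1^2$. Then $\mu=(q-1)h$, so that $\mu+h=qh$ and $\mu+2h=(q+1)h$. By Proposition \ref{averages}, as $T\to\infty$,
\begin{equation}\label{limits}
 \frac{\bG_T}{T}\as\bG:=\begin{bmatrix}1&-\mu\\-\mu&\mu qh\end{bmatrix},\qquad
 \frac{\bH_T}{T}\as\bH:=\mu\begin{bmatrix}1&-qh\\-qh&q(q+1)h^2\end{bmatrix}.
\end{equation}
Here $\det\bG=\mu h>0$ and $\det\bH=q(\mu h)^2>0$. In particular, $T\bG_T^{-1}\as\bG^{-1}$.

We first deduce consistency, which is Theorem 4.1 of \cite{BNP}.

\begin{Thm}\label{consistency}
Let $a,b,\sigma_1,\sigma_2>0$, \ $\alpha,\beta\in\RR$, \ $\varrho\in(-1,1)$ and $\PP(Y_0>0)=1$. Then $\htheta_T\as\btheta$ as $T\to\infty$.
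\end{Thm}

\noindent{\bf Proof.}
The cases $k=1,2$ of Proposition \ref{averages} give $\bM_T/T\as\bzero$. By \eqref{error},
\[
 \htheta_T-\btheta=(\bI_2\otimes T\bG_T^{-1})\frac{\bM_T}{T}\as(\bI_2\otimes\bG^{-1})\,\bzero=\bzero,
\]
as claimed.
\proofend

We turn to the limit law, which is Theorem 4.2 of \cite{BNP}.

\begin{Thm}\label{normality}
Under the assumptions of Theorem \ref{consistency}, as $T\to\infty$,
\begin{equation}\label{normal}
 \sqrt T\,(\htheta_T-\btheta)\distr\cN_4(\bzero,\bS\otimes\bSigma),
 \qquad\text{where}\qquad
 \bSigma:=\begin{bmatrix}
  \frac{(2a+\sigma_1^2)a}{\sigma_1^2b}&\frac{2a+\sigma_1^2}{\sigma_1^2}\\[2mm]
  \frac{2a+\sigma_1^2}{\sigma_1^2}&\frac{2b(a+\sigma_1^2)}{\sigma_1^2a}
 \end{bmatrix}
\end{equation}
and $\bS$ is given in \eqref{bracket}. Moreover,
\begin{equation}\label{random}
 (\bI_2\otimes\bR_T)(\htheta_T-\btheta)\distr\cN_4(\bzero,\bS\otimes\bI_2),
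\end{equation}
where
\[
 \bR_T:=E_{1,T}^{-1/2}
 \begin{bmatrix}
  (TE_{2,T}-E_{1,T}^2)(E_{1,T}E_{3,T}-E_{2,T}^2)^{-1/2}&0\\
  -T&E_{1,T}
 \end{bmatrix}.
\]
\end{Thm}

\noindent{\bf Proof.}
By \eqref{bracket}, \eqref{limits} and Lemma \ref{CLT}, we have $T^{-1/2}\bM_T\distr\cN_4(\bzero,\bS\otimes\bH)$. Hence \eqref{error} and Slutsky's lemma give
\[
 \sqrt T\,(\htheta_T-\btheta)=(\bI_2\otimes T\bG_T^{-1})\frac{\bM_T}{\sqrt T}
 \distr\cN_4\bigl(\bzero,\bS\otimes(\bG^{-1}\bH\bG^{-1})\bigr).
\]
Using $\mu=(q-1)h$, we compute
\[
 (\bG^{-1}\bH)\,\bG^{-1}
 =\begin{bmatrix}0&\mu qh\\-1&2qh\end{bmatrix}
  \begin{bmatrix}q&1/h\\1/h&1/(\mu h)\end{bmatrix}
 =\begin{bmatrix}\mu q&q\\q&(q+1)/\mu\end{bmatrix}=\bSigma ,
\]
and \eqref{normal} is proved.

The upper left entry of $E_{1,T}^{1/2}\bR_T$ is $\det\bG_T/\sqrt{\det\bH_T}$. So $\bR_T$ is well defined by Proposition \ref{posdef}, and \eqref{limits} yields
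\[
 \frac{\bR_T}{\sqrt T}\as\bR:=\frac1{\sqrt\mu}\begin{bmatrix}q^{-1/2}&0\\-1&\mu\end{bmatrix}.
\]
By \eqref{normal} and Slutsky's lemma, the left-hand side of \eqref{random} converges in law to $\cN_4\bigl(\bzero,\bS\otimes(\bR\bSigma\bR^\top)\bigr)$. Finally,
\[
 (\bR\bSigma)\,\bR^\top
 =\frac1\mu\begin{bmatrix}\mu q^{1/2}&q^{1/2}\\0&1\end{bmatrix}
  \begin{bmatrix}q^{-1/2}&-1\\0&\mu\end{bmatrix}=\bI_2 ,
\]
which proves \eqref{random}.
\proofend

Keeping only the first two coordinates, we recover the result of Overbeck and Ryd\'en for the CIR process, in the form and generality of \cite[Corollary 4.3]{BNP}.

\begin{Cor}
Let $a,b,\sigma_1>0$ and $\PP(Y_0>0)=1$. Then, as $T\to\infty$, we have $(\widehat a_T,\widehat b_T)\as(a,b)$ and
$\sqrt T\,(\widehat a_T-a,\ \widehat b_T-b)^\top\distr\cN_2(\bzero,\sigma_1^2\bSigma)$.
\end{Cor}

\end{document}
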